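# The Memory Cost of Offline-to-Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline-to-online reinforcement learning passes something from the first phase to the second: a policy, an ensemble of critics, a model, or the dataset itself. We determine how regret depends on the size of what is passed. Let $\mathcal V$ be any finite class containing the optimal value functions, and let $\rho_k$ be the error of its best rank-$k$ approximation under the worst product distribution. With $Z$ state-action pairs, $N$ evenly spread offline transitions, $T$ online episodes, and a $b$-bit summary computed before the rewards are known, the minimax regret is
$$T\sqrt Z\left(\frac1{\sqrt{N+T}}+\frac{\rho_{b/Z}}{\sqrt{b+T}}\right),$$
up to a factor of the horizon and polylogarithmic factors in the regret and in $b$. Feature averages together with a uniform replay buffer attain this rate. As a consequence, offline data can be incompressible even when it consists of ordinary reward-labelled trajectories. In a two-action linear MDP of dimension $O(\log T)$, a dataset of $\widetilde O(T)$ episodes leaves $O(\log T)$ nats of residual uncertainty and permits regret $O(\log^3T)$. Every $T$-bit summary of it incurs regret $\widetilde\Omega(\sqrt T)$, the rate available with no offline data.

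## 1 Introduction

A system trained on logged data and then improved online must decide what to carry between the two phases. Some methods replay the whole dataset during fine-tuning (Song et al., 2023; Ball et al., 2023). Others keep only pretrained networks, and Zhou et al. (2025) give experimental evidence that this can be enough. The choice matters when the dataset is too large to ship with the agent.

Chen (2026) describes the warm start as conditioning on the offline dataset $\mathcal D_N$. In that account, online regret is controlled by the residual information $I(\chi;\tau_{1:T}\mid\mathcal D_N)$ that the online trajectories carry about a target $\chi$. The bound is instantiated with known dynamics and Gaussian linear rewards, where a Gram matrix and a vector per stage hold the whole posterior. For unknown dynamics, the accompanying algorithm represents the posterior by a small ensemble of $Q$-functions. This raises a question: if little remains to be learned online, can the dataset be replaced by something small?

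In general it cannot. An online discovery changes the values of downstream states, and the learner must propagate those values through transitions that it saw offline. A summary is fixed before the discovery, so it must prepare for every value function that might turn out to be right. The cost depends on how close these functions are to a low-dimensional linear space. It can be exponential in the residual information.

The paper has three main results.

(i) For every finite value class, we characterise the optimal trade-off between regret and summary size (Theorem 7). The same law holds for low-rank dynamics up to polynomial factors in the rank (Theorem 8).

(ii) We identify a summary that is near-optimal for every class. It stores averages of selected features of the next state, and a uniform subsample that corrects what those features miss.

(iii) We construct linear and tabular MDPs with logarithmic residual information in which the dataset gives polylogarithmic regret and summaries give essentially nothing (Theorem 9). In the linear case this holds for summaries almost as large as the dataset. In the tabular case it holds for summaries almost as large as the transition table.

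## 2 Related Work

**Off-to-on RL.** The statistical value of offline data is studied by Xie et al. (2021), Song et al. (2023), Wagenmaker and Pacchiano (2023), Chen (2026) and Chandak et al. (2026). These works do not vary the number of bits passed between the phases. Our model extends the hidden-mode example of Chen (2026) from two modes to many and adds unknown dynamics.

**Memory and representation.** Brown et al. (2021) prove that some prediction tasks require memorising the training data. Chen, Papadimitriou and Peng (2022) prove memory lower bounds for continual PAC learning, and Huang et al. (2026) restrict the working memory of an online bandit algorithm. Sun et al. (2019) separate model-based from model-free RL by restricting how states are accessed. We restrict only the length of the offline summary. Our feature averages are related to successor features (Barreto et al., 2017) and value-equivalent models (Grimm et al., 2020).

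**Sketching and communication.** These are the closest technical precedents. Our lower bound builds on the one-way indexing argument (Kremer et al., 1999). Using the Fourier spectrum of $|\langle x,v\rangle|$ to obtain hardness in logarithmic dimension is an idea of Li, Wang and Woodruff (2021). Alon et al. (2013) relate approximate rank to covers of convex hulls, and Gopalan et al. (2025) use sampling and spectral methods for two-party estimation of expectations. Lemma 2 adapts the maximal-volume method of Goreinov and Tyrtyshnikov (2001), and our planner uses global optimism (Zanette et al., 2020). To our knowledge, the matching bounds for every class in the presence of fresh online samples are new, as are the regret separations.

## 3 Setup

An episodic MDP has stages $h=1,\dots,H$ with finite state and action sets, which we call its *layout*. The states of stages $h\ge2$ lie in a finite set $\mathcal X$. A *pair* is a triple $z=(h,x,a)$ with $h<H$. There are $Z$ pairs, each with an unknown next-state law $P_z$. We write $P_zV=\mathbb E_{x'\sim P_z}V(x')$. Mean rewards are $r_h(x,a)$, and all policy values lie in $[0,1]$.

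A finite class $\mathcal V\subset[0,1]^{\mathcal X}$ is known. We assume *realisability*: for each $h\ge2$, the optimal value $V_h^*$ agrees with a member of $\mathcal V$ on the states of stage $h$. Regret is
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\bigl[V_1^*(x_{t,1})-V_1^{\pi_t}(x_{t,1})\bigr].$$

The dataset $\mathcal D_N$ has $n_z$ independent draws from each $P_z$, with known counts and $N=\sum_zn_z$. A *$b$-bit learner* maps $\mathcal D_N$ to a summary $Y\in\{0,1\}^b$ and then acts using only $Y$ and its online observations. The two phases may share randomness. Computation and online memory are unrestricted.

**Two protocols.** In the *revealed protocol*, the rewards are hidden offline and given to the learner when the online phase begins. This models a residual mode that one perfectly informative probe resolves; the probe would add at most $1$ to the regret. In the *standard protocol*, nothing is revealed, and every offline and online sample carries its reward with $1$-sub-Gaussian noise.

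Throughout, $c,C>0$ are universal constants, logarithms are natural, and
$$L=\log\bigl(8|\mathcal V||\mathcal X|Z(N+1)T\bigr).$$

**Definition 1 (Residual width).** For distributions $\nu$ on $\mathcal X$ and $\beta$ on $\mathcal V$, let
$$\rho_k(\nu,\beta)^2=\min_{\operatorname{rank}F\le k}\ \mathbb E_{(V,x)\sim\beta\otimes\nu}\bigl(V(x)-F(V,x)\bigr)^2,\qquad \rho_k=\max_{\nu,\beta}\rho_k(\nu,\beta).$$

By the Eckart–Young theorem, $\rho_k(\nu,\beta)^2$ is the sum of all but the $k$ largest squared singular values of the matrix $\sqrt{\beta(V)\nu(x)}\,V(x)$. The widths are nonincreasing in $k$ and at most $1$.

## 4 An Off-to-On Regret Law for Bounded Summaries

We first approximate the value class by a few features. We then use these features as control variates for Bellman backups. Finally, we show that whatever the features cannot capture can be used to hide information from every summary. Appendix A contains the proofs.

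**Lemma 2 (Anchor states).** For every nonempty $\mathcal U\subseteq\mathcal V$ and $k\ge1$, there are $q<2k$ states $y_1,\dots,y_q$ and features $\psi_l:\mathcal X\to[-1,1]$ such that the residuals $R_V=V-\sum_lV(y_l)\psi_l$ satisfy, at every $x$,
$$\frac1{|\mathcal U|}\sum_{V\in\mathcal U}R_V(x)^2\le8\rho_k^2,\qquad \max_{V\in\mathcal U}R_V(x)^2\le44k\rho_k^2 .$$

The first inequality shows that, under any next-state law, half of $\mathcal U$ has small residuals. The second lets a buffer of $O(kL)$ samples identify such a half. Repeating on the remaining functions covers the class.

**Lemma 3 (Backup summary).** For every $k\ge1$, a sample of size $n\le N$ from an unknown law $P$ can be summarised in $O(kL^3)$ bits with the following guarantee. From the summary and $i$ fresh draws one can compute estimates $\widehat PV$ such that, with probability at least $1-e^{-L}$, for all $V\in\mathcal V$ and $0\le i<T$,
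$$|\widehat PV-PV|\le C\sqrt L\left(\frac1{\sqrt{n+i+1}}+\frac{\rho_k}{\sqrt{k+i+1}}\right).$$

Let $z_{t,h}$ be the pair visited at stage $h$ of episode $t$. Let $i_t(z)$ count the online visits to $z$ before episode $t$.

**Proposition 4 (Upper bound under arbitrary coverage).** For all counts $(n_z)$ and every $k\ge1$, a learner with $O(ZkL^3)$ bits achieves, in the revealed protocol,
$$\mathrm{Regret}_T\le1+C\sqrt L\left(\mathbb E\sum_{t,h}\frac1{\sqrt{n_{z_{t,h}}+i_t(z_{t,h})+1}}+\frac{\rho_kHT}{\sqrt{k+T/Z}}\right).$$
The same holds in the standard protocol if last-stage triples are also counted as pairs.

The first term is the usual bound for optimism with the whole dataset. The second is the price of summarising it.

### 4.1 A Lower Bound for Every Summary

Call $V_1,\dots,V_m$ *$\rho$-separated under $\nu$* if each has $L^2(\nu)$ distance at least $\rho$ from the span of the constant function and the others.

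**Lemma 5 (Separated functions).** If $\rho_m(\nu,\beta)\ge\rho>0$, then $\mathcal V$ contains $m$ functions that are $\rho$-separated under $\nu$.

**Proposition 6 (Hidden signs).** Let $V_1,\dots,V_m$ be $\rho$-separated under $\nu$. Let $S\ge1$ and $0<\alpha\le1/2$ satisfy $16T\alpha^2\le Sm$, and put $\varepsilon=\alpha\rho/(4\sqrt m)$. There are a random matrix $\sigma\in\{\pm1\}^{S\times m}$ and laws $P_{s,a}$ determined by it, for $s\in[S]$ and $a\in\{\pm1\}$, with
$$(P_{s,1}-P_{s,-1})V_j=\varepsilon\sigma_{s,j},\qquad P_{s,a}\ge\nu/2,\qquad \mathrm{KL}(P_{s,a}\,\|\,\nu)\le\alpha^2. \tag{1}$$
Consider an MDP with a uniform initial state $s$, these first-stage laws, and no first-stage reward. Suppose its later stages are determined by a uniform mode $j\in[m]$ and have optimal value $V_j$. If $(\sigma,Y)$ is independent of $j$ and $I(\sigma;Y)\le Sm/8$, then the Bayesian regret is at least $\varepsilon T/10$, even when $j$ is revealed online.

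Shared randomness is regarded as part of $Y$. The summary may be computed from the true transition laws, so more offline data does not weaken the bound.

### 4.2 The Interpolation Theorem

Let $R^*(b,N,T)$ be the minimax regret of $b$-bit learners over realisable environments in the revealed protocol, with $n_z=N/Z$. We take the worst layout with $Z$ pairs and at most $H$ stages.

**Theorem 7 (Memory–regret law).** Let $H\ge2$, let $Z$ be even, and let $T\ge Z$. Suppose some $V\in\mathcal V$ has $\max V-\min V\ge1/2$. Define
$$\mathcal R(k)=T\sqrt Z\left(\frac1{\sqrt{N+T}}+\frac{\rho_k}{\sqrt{b+T}}\right).$$
Then
$$c\,\mathcal R\!\left(\Bigl\lfloor\frac{16b}Z\Bigr\rfloor+1\right)\ \le\ R^*(b,N,T)\ \le\ 1+CHL^2\,\mathcal R\!\left(\Bigl\lfloor\frac b{CZL^3}\Bigr\rfloor\right).$$

The condition on $V$ only fixes the scale. The first term of $\mathcal R$ has the two branches $\sqrt T$ and $T/\sqrt N$ of the bound in Chen (2026). The theorem says that summarising replaces the sample size $N+T$ by
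$$\min\bigl\{N+T,\ (b+T)/\rho_{b/Z}^2\bigr\}.$$
Three classes show the range of behaviour, up to powers of $L$.

- **Linear values.** If $\mathcal V$ spans $d$ dimensions, then $\rho_d=0$. About $Zd$ bits preserve the rate of a dataset of any size.
- **Goal indicators.** For $\mathcal V=\{\mathbf 1_{\{g\}}:g\in\mathcal X\}$ and $2\le 2k\le|\mathcal X|$, we have $1/(4k)\le\rho_k^2\le1/k$. For the upper bound keep the $k$ likeliest states, and for the lower bound use uniform laws on $2k$ goals. When $T\le b$, a summary with $k$ bits per pair is worth $k^2$ samples per pair.
- **Maxima of two linear functions.** In dimension $O(\log k)$ the width can be $\Omega(\log^{-3}k)$, as Appendix B.2 shows. No summary then improves on a uniform subsample of the same size.

The dependence on $Z$ can be removed when the dynamics have low rank. Suppose each stage has $d$ known *base pairs* $z_1,\dots,z_d$, and every pair at that stage satisfies $P_z=\sum_l\phi_l(z)P_{z_l}$ for a known $\phi(z)\in[-1,1]^d$. Every finite linear MDP has this form: choose base pairs whose features have maximal volume and apply Cramer's rule.

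**Theorem 8 (Low-rank dynamics).** Suppose the dataset has $n$ draws per base pair, and replace $Z$ by $Hd$ in $L$. For every $k\ge1$, a learner with $O(HdkL^3)$ bits achieves, in the revealed protocol,
$$\mathrm{Regret}_T\le1+CHd^2L\,T\left(\frac1{\sqrt{n+T}}+\frac{\rho_k}{\sqrt{k+T}}\right).$$

The lower-bound instances of Theorem 7 with $Z=2$ have rank at most two. The law is therefore tight here up to polynomial factors in $d,H,L$, in both regret and memory.

## 5 Structural Separation: When the Dataset Beats Every Summary

We now use the standard protocol, with offline data consisting of complete labelled episodes from a fixed behaviour policy. Write $\theta$ for the environment and $\operatorname{Ent}$ for Shannon entropy. Every target $\chi=\chi(\theta)$ satisfies $I(\chi;\tau_{1:T}\mid\mathcal D_N)\le\operatorname{Ent}(\theta\mid\mathcal D_N)$.

**Theorem 9 (Structural separation).**

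**(a) Linear MDPs.** Let $b,T\ge1$ and $M=b+T$. There is a prior on two-stage, two-action linear MDPs of dimension $O(\log M)$, with unit Gaussian reward noise, and a behaviour policy, such that with $N=\widetilde O(M)$ offline episodes:

1. $\operatorname{Ent}(\theta\mid\mathcal D_N)\le\log(64M)$;
2. a learner that keeps $\mathcal D_N$ has regret $O(\log^3M)$;
3. every $b$-bit learner has Bayesian regret $\Omega\bigl(T/(\sqrt M\log^3M)\bigr)$.

**(b) Tabular MDPs.** Let $S\ge4$ be a power of two and $T\ge S^2$. There is a prior on two-action MDPs with $O(S)$ states and horizon $O(\log S)$, and a behaviour policy that misses only $2\log_2S$ reachable state-action pairs, such that with $N=\widetilde O(T)$ offline episodes:

1. $\operatorname{Ent}(\theta\mid\mathcal D_N)\le\log S$;
2. a learner that keeps $\mathcal D_N$ has regret $O(\log^2S)$;
3. every learner with $b\le S^2/32$ has Bayesian regret $\Omega(\sqrt{ST}/\log S)$.

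Take $b=T$ in part (a). The lower bound then matches, up to logarithms, what is achievable with no offline data (Jin et al., 2020). A linear $Q$-function takes only $\widetilde O(1)$ bits at inverse-polynomial precision, so an ensemble of them needs $\widetilde\Omega(N)$ members to replace the dataset. The required memory is exponential in the residual entropy.

In part (b), the table of transition counts takes $\widetilde O(S^2)$ bits and loses nothing. An ensemble of $S/\operatorname{polylog}(T)$ tabular $Q$-functions leaves the learner at the purely online rate (Jin et al., 2018).

In both constructions the data determines the best first action under every possible mode. A short probe then identifies the mode. A learner with the dataset looks up the answer, whereas a summary must have stored the answers for most modes in advance. Appendix B gives the proofs.

## 6 Conclusion

Residual information measures what is left to learn after a warm start. Residual width measures how much of the warm start must be stored, and it determines the regret of bounded summaries for every finite value class. A single maximum over two actions can make that width large while the residual information stays logarithmic.

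The results are information-theoretic, and we do not claim that the anchors or the planner can be computed efficiently. The bounds match up to powers of $\log|\mathcal V|$, so they are most informative when one value function has a much shorter description than the dataset. They are also worst-case bounds, and are compatible with the success of fine-tuning without replay on particular benchmarks.

## A Proofs from Section 4

### A.1 Anchor states

*Proof of Lemma 2.* Let $\upsilon$ be uniform on $\mathcal U$. Let $\mathcal B$ consist of the distributions $(\upsilon+\mu)/2$, where $\mu$ is any distribution on $\mathcal U$. Put $\Phi(x)=(V(x))_{V\in\mathcal U}$. Let $\Gamma_q$ be the largest Gram determinant of $\Phi(y_1),\dots,\Phi(y_q)$ in $L^2(\beta)$, over all states and all $\beta\in\mathcal B$, with $\Gamma_0=1$. Fix the largest $q<2k$ with $\Gamma_q>0$, and set $\delta^2=\Gamma_{q+1}/\Gamma_q$.

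*Step 1 ($\delta\le2\rho_k$).* Suppose $\delta>0$, so that $q+1=2k$. Let $G$ be a Gram matrix attaining $\Gamma_{2k}$, with distribution $\beta$. By the cofactor formula, each diagonal entry of $G^{-1}$ is at most $\Gamma_{2k-1}/\Gamma_{2k}=\delta^{-2}$. By Cauchy–Schwarz, the $k$ smallest eigenvalues of $G$ sum to at least
$$k^2/\operatorname{Tr}G^{-1}\ge k\delta^2/2 .$$
If $\nu$ is uniform on the $2k$ states, the squared singular values in Definition 1 are the eigenvalues of $G/(2k)$. Hence $\rho_k^2\ge\delta^2/4$.

*Step 2 (features and average residual).* Now let $\beta=(\upsilon+\mu)/2$ and $y_1,\dots,y_q$ attain $\Gamma_q$, with Gram matrix $G$. Write the orthogonal projection of $\Phi(x)$ onto their span as $\sum_l\psi_l(x)\Phi(y_l)$. The remainder is $R(x)=(R_V(x))_V$.

Replacing $y_l$ by $x$ gives a Gram determinant of at least $\psi_l(x)^2\Gamma_q$, so $|\psi_l(x)|\le1$. Appending $x$ gives the determinant $\Gamma_q\|R(x)\|_\beta^2$, so $\|R(x)\|_\beta^2\le\delta^2$. Since $\beta\ge\upsilon/2$, the average of $R_V(x)^2$ over $\mathcal U$ is at most $2\delta^2\le8\rho_k^2$.

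*Step 3 (largest residual).* If $q=0$, every function in $\mathcal U$ vanishes. Otherwise fix $V$ and $x$, and replace $\mu$ by $(q\mu+\mathbf 1_V)/(q+1)$. The resulting $\beta'\in\mathcal B$ satisfies
$$\beta'\ge\frac q{q+1}\beta+\frac{\mathbf 1_V}{2(q+1)}.$$
Under $\beta'$, the Gram matrix of $\Phi(y_1),\dots,\Phi(y_q),R(x)$ therefore dominates
$$\frac q{q+1}\begin{pmatrix}G&0\\0&0\end{pmatrix}+\frac{vv^\top}{2(q+1)},\qquad v=\bigl(V(y_1),\dots,V(y_q),R_V(x)\bigr).$$
Its determinant is unchanged when $R(x)$ is replaced by $\Phi(x)$, so it is at most $\Gamma_{q+1}$. Taking determinants gives
$$\Gamma_{q+1}\ge\Bigl(\frac q{q+1}\Bigr)^q\,\Gamma_q\,\frac{R_V(x)^2}{2(q+1)}.$$
Thus $R_V(x)^2\le2e(q+1)\delta^2\le16ek\rho_k^2\le44k\rho_k^2$. ∎

### A.2 Backup summary

*Proof of Lemma 3.* Write $\rho=\rho_k$, $J=\lfloor\log_2|\mathcal V|\rfloor+1$ and $K=\lceil33kL\rceil$. If $n\le2(J+1)K$, store the sample and use the mean of all $n+i$ draws, or $0$ if there are none. Hoeffding's inequality gives the claim.

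Otherwise split the sample into blocks $B_0,\dots,B_J$ of size $K$ and a remainder $B_*$ of size at least $n/2\ge K$.

*Step 1 (the summary).* Set $\mathcal U_1=\mathcal V$. In round $j\ge1$, apply Lemma 2 to $\mathcal U_j$, making all choices by a fixed rule. Call $V\in\mathcal U_j$ *settled* if the mean of $R_V^2$ over $B_j$ is at most $16\rho^2$. The unsettled functions form $\mathcal U_{j+1}$. By Markov's inequality at least half of $\mathcal U_j$ is settled, so the process ends within $J$ rounds.

Store $B_0,\dots,B_J$. For each feature $\psi_l$ of each round, also store its mean $\bar\psi_l$ over $B_*$, to accuracy $1/(2kn)$. Since $k\le n$, this takes $O(JKL+JkL)=O(kL^3)$ bits. The online learner can repeat all rounds from the stored blocks. From now on, the anchors, features and residual of $V$ are those of the round in which it was settled.

*Step 2 (settled residuals are small).* If $\rho=0$, all residuals vanish. Otherwise condition on the blocks before $B_j$. Each candidate $R_V^2$ is then a fixed function with values in $[0,44k\rho^2]$. If $PR_V^2>32\rho^2$, the multiplicative Chernoff bound shows that $V$ is settled with probability at most
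$$\exp\Bigl(-\frac{32\rho^2K}{8\cdot44k\rho^2}\Bigr)\le e^{-3L}.$$
There are at most $2|\mathcal V|$ candidates over all rounds. Outside an event of probability $2|\mathcal V|e^{-3L}$, every $V$ therefore has $PR_V^2\le32\rho^2$.

Condition on $B_1,\dots,B_J$ with this property. By Bernstein's inequality, the mean of $R_V$ over $m\ge K$ other independent draws has error at most
$$C\Bigl(\rho\sqrt{L/m}+\rho\sqrt k\,L/m\Bigr)\le C'\rho\sqrt{L/m}, \tag{2}$$
except with probability $2e^{-3L}$.

*Step 3 (the estimate).* If $i\ge n$, use the mean of $V$ over the fresh draws. Otherwise let $P_0$ be the empirical law of $B_0$ together with the fresh draws, and put
$$\widehat PV=\sum_lV(y_l)\bar\psi_l+P_0R_V .$$
Let $P_*$ be the empirical law of $B_*$. Up to a rounding error of $1/n$,
$$\widehat PV-PV=(P_*-P)V-(P_*-P)R_V+(P_0-P)R_V .$$
Hoeffding's inequality and (2) bound the first two terms by $C\sqrt{L/n}$. Inequality (2) bounds the third by $C\rho\sqrt{L/(K+i)}$. A union bound over $V$ and $i$ gives total failure probability at most $8T|\mathcal V|e^{-3L}\le e^{-L}$. ∎

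### A.3 Optimistic planning

*Proof of Proposition 4.* Apply Lemma 3 to each pair. Generate the outcomes of successive online visits to $z$ from an independent i.i.d. sequence, so that the lemma applies to adaptive visit counts. At each episode, with probability at least $1-1/T$, all estimates $\widehat P_zV$ are within the stated widths $w_{t,z}$.

For a tuple $(U_2,\dots,U_H)\in\mathcal V^{H-1}$, set $Q_H=r_H$ and
$$Q_h(x,a)=r_h(x,a)+\widehat P_zU_{h+1}+w_{t,z},\qquad z=(h,x,a),\ h<H.$$
Call the tuple feasible if $U_h(x)\le\max_aQ_h(x,a)$ at every state of every stage $h\ge2$. The learner picks a feasible tuple maximising $U_1:=\max_aQ_1(x_{t,1},a)$ and acts greedily. If no tuple is feasible, it acts arbitrarily.

When the estimates are valid, the optimal values form a feasible tuple, so $U_1\ge V_1^*(x_{t,1})$. At the greedy action, $U_h\le r_h+P_zU_{h+1}+2w_{t,z}$ for $h<H$, and $U_H\le r_H$. Telescope along the greedy policy, and charge regret $1$ to each episode with invalid estimates. This gives
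$$\mathrm{Regret}_T\le1+2\,\mathbb E\sum_{t,h}w_{t,z_{t,h}}. \tag{3}$$
There are at most $HT$ visits in total. For any $u\ge0$, concavity of the square root gives
$$\sum_{t,h}\frac1{\sqrt{u+i_t(z_{t,h})+1}}\le2Z\Bigl(\sqrt{u+HT/Z}-\sqrt u\Bigr)\le\frac{2HT}{\sqrt{u+T/Z}}. \tag{4}$$
Taking $u=k$ proves the bound.

In the standard protocol, also store each offline mean reward, clipped to $[0,1]$ and rounded to accuracy $1/n_z$. Pooling it with $i$ online rewards gives error $C\sqrt{L/(n_z+i+1)}$ for all $i<T$, except with probability $e^{-L}$. Use this estimate for $r_h$ and add its error bound to the width, including at stage $H$. The argument is otherwise the same. ∎

### A.4 Hidden signs

*Proof of Lemma 5.* Every subspace of $L^2(\nu)$ of dimension at most $m$ has distance at least $\rho$ from some $V\in\mathcal V$. Otherwise projecting onto it would contradict $\rho_m(\nu,\beta)\ge\rho$.

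Choose $V_1,\dots,V_m$ to maximise the Gram determinant of $1,V_1,\dots,V_m$. Adding functions one at a time shows that the maximum is positive. If some $V_j$ had distance less than $\rho$ from the span of the other $m$ vectors, replacing it would increase the determinant. ∎

*Proof of Proposition 6.*

*Step 1 (the transition laws).* Let $e_j$ be the component of $V_j$ orthogonal to $1$ and to the other functions, and set $g_j=e_j/\|e_j\|_\nu^2$. Then
$$\langle g_j,1\rangle_\nu=0,\qquad\langle g_j,V_l\rangle_\nu=\mathbf 1\{j=l\},\qquad\|g_j\|_\nu\le1/\rho .$$
For $\xi\in\{\pm1\}^m$, put $g_\xi=\sum_j\xi_jg_j$. The average of $\|g_\xi\|_\nu^2$ over $\xi$ is at most $m/\rho^2$. Hence the set $\Xi=\{\xi:\varepsilon\|g_\xi\|_\nu\le\alpha\}$ contains at least $15/16$ of all sign vectors.

Draw the rows $\sigma_s$ independently and uniformly from $\Xi$. With $g=g_{\sigma_s}$, define
$$P_{s,a}(x)=\nu(x)\Bigl[1+\varepsilon\bigl((a\,g(x))_+-\tfrac12\|g\|_{L^1(\nu)}\bigr)\Bigr].$$
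Since $g$ has mean zero, this sums to one. The bracket is at least $1-\alpha/2\ge1/2$. The $\chi^2$ divergence from $\nu$, and hence the KL divergence, is at most $\varepsilon^2\|g\|_\nu^2\le\alpha^2$. Finally, $P_{s,1}-P_{s,-1}=\varepsilon g\nu$. This proves (1).

*Step 2 (available information).* Strengthen the learner by revealing $j$ and showing it, after each episode, an independent next state for both first actions. One of the two is the state actually reached. Let $W_t$ collect the initial states and these draws before episode $t$. Given $\sigma$, the variable $W_t$ is independent of $Y$. By (1), its conditional law has KL divergence at most $2T\alpha^2$ from a fixed law. Therefore
$$I(\sigma;Y,W_t)\le I(\sigma;Y)+2T\alpha^2\le Sm/4 .$$

*Step 3 (errors).* Fix the learner's private randomness and the randomness driving the later stages. Its first action in episode $t$ is then a function $\hat\sigma_{s,j}(Y,W_t)$, where $s$ is the current initial state. The index $(s,j)$ is uniform and independent of $(\sigma,Y,W_t)$. The probability $\bar e$ of a wrong first action is thus the average error probability of these $Sm$ guesses.

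Let $H_2$ be the binary entropy. Subadditivity, Fano's inequality and concavity give
$$Sm\,H_2(\bar e)\ge\operatorname{Ent}(\sigma\mid Y,W_t)\ge Sm\log2-S\log\tfrac{16}{15}-\tfrac{Sm}4\ge0.37\,Sm .$$
Since $H_2(1/10)<0.33$, we have $\bar e\ge1/10$. By (1), each wrong first action costs at least $\varepsilon$. ∎

### A.5 The interpolation theorem

*Proof of Theorem 7.* For the upper bound, let $k=\lfloor b/(CZL^3)\rfloor$. If $k\ge1$, apply Proposition 4, bound its first sum by (4) with $u=N/Z$, and use $Zk\ge b/(2CL^3)$. If $k=0$, discard the data. Proposition 4 with all counts zero then needs no summary and gives $1+CH\sqrt{LZT}$. This suffices because $\rho_0\ge1/2$ and $b<CTL^3$.

For the lower bound, use Proposition 6 with $S=Z/2$. The second stage has one action, which pays $V_j(x)$.

First take $m=\lfloor16b/Z\rfloor+1$ and assume $\rho_m>0$. Use the functions of Lemma 5 with $\rho=\rho_m$, and set $\alpha^2=\min\{1/4,\,Sm/(16T)\}$. Then $I(\sigma;Y)\le b\le Sm/8$. Since $T\ge Z$, we also have $\alpha^2/m\ge Z/(64(b+T))$. The regret is at least $c\rho_mT\sqrt{Z/(b+T)}$.

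Next take $m=1$ and a function with range at least $1/2$. It is $1/4$-separated under the uniform law on a maximiser and a minimiser. Set $\alpha^2=S/(16(N+T))$. By (1), $I(\sigma;Y)\le I(\sigma;\mathcal D_N)\le N\alpha^2\le S/8$. The regret is at least $cT\sqrt{Z/(N+T)}$.

The larger of the two bounds is at least half their sum. ∎

### A.6 Low-rank dynamics

*Proof of Theorem 8.* By (3), it suffices to construct valid widths at one stage and bound their sum. Use $J,K,\rho$ from Appendix A.2, and first suppose $n>\max\{T,2(J+1)K\}$.

*Step 1 (offline estimates).* Run the construction of Lemma 3 jointly for the $d$ base pairs. Settle $V$ when the mean of $R_V^2$ over their pooled $j$th blocks is at most $16\rho^2$, and store feature means separately for each base pair. Each single block then has mean at most $16d\rho^2$. The same Chernoff bound gives $P_{z_l}R_V^2\le32d\rho^2$, and so $P_zR_V^2\le32d^2\rho^2$ for every pair.

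As before, the stored means estimate each $P_{z_l}(V-R_V)$ within $C\sqrt{dL/n}$. They therefore estimate $P_z(V-R_V)$ within $Cd^{3/2}\sqrt{L/n}$. If $\rho=0$, this is all we need. Otherwise the blocks $B_0$ confine $\vartheta=(P_{z_l}R_V)_{l\le d}$ to a known cube of side $C\rho\sqrt{d/k}$.

*Step 2 (online regression).* Condition on offline data for which Step 1 holds. Put a grid with $T+1$ points per side on the cube. Let $\hat\vartheta$ be the least-squares fit on this grid to the online observations $(\phi_\tau,R_V(x'_\tau))$. The noise $\eta_\tau=R_V(x'_\tau)-\phi_\tau^\top\vartheta$ is a martingale difference, with $|\eta_\tau|\le C\rho\sqrt k$ and conditional variance at most $32d^2\rho^2$. For a grid point $\vartheta'$, put $\Delta_\tau=\phi_\tau^\top(\vartheta'-\vartheta)$. Then $|\Delta_\tau\eta_\tau|\le Cd^{3/2}\rho^2$.

We use Freedman's inequality in the following form (Beygelzimer et al., 2011, Theorem 1). If $\zeta_\tau$ are martingale differences with $|\zeta_\tau|\le1/\lambda$, then with probability at least $1-\delta$,
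$$\sum_\tau\zeta_\tau\le\lambda\sum_\tau\mathbb E[\zeta_\tau^2\mid\text{past}]+\lambda^{-1}\log(1/\delta).$$
Take $\lambda=c/(d^2\rho^2)$ and a union bound over signs, times, stages, functions and grid points. Except with probability $e^{-L}$,
$$\Bigl|\sum_\tau\Delta_\tau\eta_\tau\Bigr|\le\tfrac14\sum_\tau\Delta_\tau^2+Cd^3\rho^2L .$$
The grid point nearest $\vartheta$ has $\sum_\tau\Delta_\tau^2\le Cd^3\rho^2$. Comparing its loss with that of $\hat\vartheta$ gives $\sum_\tau(\phi_\tau^\top(\hat\vartheta-\vartheta))^2\le Cd^3\rho^2L$. Together with the size of the cube, this yields
$$\|\hat\vartheta-\vartheta\|_{\Lambda_t}^2\le Cd^3\rho^2L,\qquad\Lambda_t=dkI+\sum_{\tau<t}\phi_\tau\phi_\tau^\top .$$

*Step 3 (summing the widths).* With probability at least $1-1/T$, the widths
$$w_{t,z}=Cd^{3/2}\sqrt L\,\bigl(n^{-1/2}+\rho\|\phi(z)\|_{\Lambda_t^{-1}}\bigr)$$
are valid at all stages. Each $\|\phi_t\|^2_{\Lambda_t^{-1}}$ is at most $1/k\le1$. Their sum is therefore at most $2\log(\det\Lambda_{T+1}/\det\Lambda_1)$ (Abbasi-Yadkori et al., 2011, Lemma 11). Hence
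$$\sum_t\|\phi_t\|^2_{\Lambda_t^{-1}}\le\min\{T/k,\,2dL\}\le\frac{4dLT}{k+T}.$$
Cauchy–Schwarz and $n>T$ give the claimed bound.

Two cases remain. If $n\le T$, discard the data and run Steps 2–3 with $R_V=V$, the cube $[0,1]^d$, $\rho=k=1$, and no $n^{-1/2}$ term. This gives regret $1+CHd^2L\sqrt T$. If $T<n\le2(J+1)K$, store all the data and use the base-pair means, with width $Cd\sqrt{L/n}$. ∎

## B Proofs from Section 5

### B.1 What the dataset reveals

Both constructions use the first stage of Proposition 6, so $\theta=(\sigma,j)$. The behaviour policy picks its first action uniformly and never takes an action whose reward depends on $j$. Thus $(\sigma,\mathcal D_N)$ is independent of $j$.

In an offline episode with initial state $s$, first action $a$ and next state $x$, the statistic $2aV_l(x)\in[-2,2]$ has mean $\varepsilon\sigma_{s,l}$. Take
$$N=\lceil CS\varepsilon^{-2}\log(2SmT)\rceil .$$
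By the Chernoff and Hoeffding bounds, except with probability $1/(SmT)$, every $s$ occurs at least $N/(2S)$ times and the signs of the empirical means recover all of $\sigma$. Fano's inequality gives $\operatorname{Ent}(\sigma\mid\mathcal D_N)\le2\log2$. Hence
$$\operatorname{Ent}(\theta\mid\mathcal D_N)\le\log(4m).$$
A learner with the dataset recovers $\sigma$ in this way, identifies the mode online, and then acts optimally. Errors in recovering $\sigma$ add at most $1$ to its regret.

### B.2 The linear instance

*Proof of Theorem 9(a).* Let $m=16M$. Let $p$ be the smallest positive integer with $p\equiv2\pmod4$ and $B:=\binom p{p/2+1}\ge2m$. Since $B\ge2^p/(3p)$, we have $p=O(\log M)$. Also $p\ge6$.

*Step 1 (the MDP).* There is one initial state, and its two actions have distinct standard basis vectors as features. Second-stage states are $x\in\{\pm1\}^p$, and the mode is a vector $v\in\{\pm1\}^p$. In dimension $p+1$, set
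$$\phi(x,0)=\frac{(1,0)}{\sqrt2},\qquad\phi(x,1)=\frac{(1,x/\sqrt p)}{\sqrt2},\qquad w=\frac{(1,v/\sqrt p)}{\sqrt2}.$$
The mean rewards $\phi^\top w$ are $1/2$ for action $0$ and $1/2+\langle x,v\rangle/(2p)$ for action $1$. This is a linear MDP for any two first-stage laws. The behaviour policy takes action $0$ at the second stage. The optimal second-stage value is
$$V_v(x)=f(x_1v_1,\dots,x_pv_p),\qquad f(y)=\frac12+\frac{\sum_iy_i+|\sum_iy_i|}{4p}.$$

*Step 2 (the width).* Under uniform $\nu$ and $\beta$, the singular values of this convolution matrix are the absolute Fourier coefficients $|\hat f(I)|$. The discrete derivative of $|\sum_iy_i|$ in one coordinate is the majority of the other $p-1$ coordinates.

Write $p-1=2u+1$, where $u$ is even. The Fourier coefficient of majority on a set of size $2l+1$ has magnitude
$$\binom ul\binom{2u}{2l}^{-1}\binom{2u}u4^{-u}$$
(O'Donnell, 2014, Theorem 5.19). At $l=u/2$ this equals $\binom u{u/2}4^{-u}\ge2^{-u}/(u+1)$. Each of the $B$ sets $I$ of size $p/2+1$ therefore has $\hat f(I)^2\ge2^{-p}p^{-4}$. It follows that
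$$\rho_m(\nu,\beta)^2\ge\frac B2\,2^{-p}p^{-4}\ge\frac1{6p^5}\ge p^{-6}.$$

*Step 3 (bounded summaries).* Lemma 5 gives $m$ modes that are $p^{-3}$-separated under the uniform law. Apply Proposition 6 with $S=1$ and $\alpha=1/2$, so that $\varepsilon=1/(32p^3\sqrt M)$. Its conditions hold because $4T\le m$ and $b\le m/8$. This proves item 3. Appendix B.1 gives item 1, with $N=O(M\log^7M)$.

*Step 4 (the full dataset).* For $T_0=\lceil32p^2\log(mT)\rceil$ episodes, take a fixed first action and then action $1$. Select the least-squares mode. For $v'\ne v$, the reward difference $\Delta(x)=\langle x,v-v'\rangle/(2p)$ satisfies $|\Delta|\le1$. Since $P_{s,a}\ge\nu/2$, it also satisfies $\mathbb E\Delta^2\ge1/(2p^2)$.

Apply Markov's inequality to the square root of the likelihood ratio. The mode $v'$ fits at least as well as $v$ with probability at most
$$\bigl(\mathbb E\,e^{-\Delta^2/8}\bigr)^{T_0}\le e^{-T_0/(32p^2)}\le\frac1{mT}.$$
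A union bound over modes shows that the regret is at most $T_0+2=O(\log^3M)$. ∎

### B.3 The tabular instance

*Proof of Theorem 9(b).* Let $S=2^p$. There are $S$ initial states, and the first transition leads to a string $x\in\{0,1\}^p$. The mode is a vector $v\in\{0,1\}^p$, and rewards are noiseless.

*Step 1 (a parity test).* At step $i=1,\dots,p$, the state is $(i;x_i,\dots,x_p;e)$, where the bit $e$ starts at $0$. The action is a bit $u_i$. With probability $1/(p+2-i)$ the next state is the audit state $(i,u_i)$. Otherwise it is $(i+1;x_{i+1},\dots,x_p;e\oplus x_iu_i)$.

An audit state offers *skip*, which pays $0$, and *collect*, which pays $\mathbf 1\{u_i=v_i\}$. The final state $(p+1;e)$ pays $\mathbf 1\{e=0\}$. Both kinds of state lead to an absorbing state, and all other rewards are zero. There are $O(S)$ states and the horizon is $O(p)$. The behaviour policy skips at the $2p$ audit states and is uniform elsewhere.

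Each of the $p+1$ exits has probability $1/(p+1)$. Announcing $u$ and always collecting therefore earns
$$\frac{\#\{i:u_i=v_i\}+\mathbf 1\{\langle x,u\rangle\text{ is even}\}}{p+1}.$$
The maximum over $u$ is $1$ if $\langle x,v\rangle$ is even, and $p/(p+1)$ otherwise. So $V_v(x)$ is a constant plus $(-1)^{\langle x,v\rangle}/(2p+2)$.

*Step 2 (bounded summaries).* Under uniform laws, the matrix $(-1)^{\langle x,v\rangle}$ has $S$ singular values equal to $S^{-1/2}$. The constant changes the rank by at most one. For $m=S/4$,
$$\rho_m(\nu,\beta)^2\ge\frac{1-(m+1)/S}{4(p+1)^2}\ge\frac1{9(p+1)^2}.$$
Apply Lemma 5 and Proposition 6 with $\alpha^2=Sm/(16T)\le1/64$. Then $\varepsilon=\sqrt{S/T}/(48(p+1))$. Every summary with $b\le Sm/8=S^2/32$ has regret at least $\sqrt{ST}/(480(p+1))$, which is item 3. Appendix B.1 gives item 1, with $N=O(Tp^2\log T)$.

*Step 3 (the full dataset).* A learner that always collects observes $v_i$ with probability $1/(p+1)$ in each episode, for each $i$. By the coupon-collector bound, it knows $v$ after at most $(p+1)(1+\log p)$ episodes in expectation. Together with Appendix B.1, this proves item 2. ∎
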